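# On the number of inner steps in right transforming iterations: equal, nested and crossing control and observation regions

Claude

*Autonomous unpublished manuscript*

SUMMARY

Right transforming iterations for KKT systems converge if the PDE subproblems receive sufficiently many inner steps. We determine this number for the finite difference Poisson control problem on a cube, with mesh width $h$ and regularization parameter $\beta\le1$. In the worst case over symmetric subsolvers of spectral radius at most $r$, the contraction rate $1/2$ requires $\ln\kappa_*/\ln(1/r)+\mathcal O(1)$ inner steps. Here $\kappa_*$ is $1$, $\min\{\beta^{-1/4},h^{-1}\}$ or $\beta^{-1/2}$, according to whether the control and observation regions are equal, properly nested or neither. Up to constants, $\kappa_*$ is also the best condition number of any preconditioner that has to serve all spectrally equivalent state matrices.

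For convex problems and an arbitrary convergent stationary subsolver, we prove a sharp converse: a contraction rate that is uniform in $\beta$ forces every eigenvalue of the approximate Schur complement to be correct up to a fixed factor. A fixed number of multigrid W-cycles with enough smoothing gives a uniform rate for equal or strictly nested regions. For non-nested regions no fixed number does, apart from at most countably many damping factors.

KEY WORDS: right transforming iterations; optimization problems with PDE constraints; inexact subsolvers; robust preconditioning; limited observation; multigrid

## 1. INTRODUCTION

The optimality conditions of a convex linear-quadratic problem with a discretized PDE constraint read

$$Kx=\begin{pmatrix}Q&S^T&0\\ S&0&B^T\\ 0&B&C\end{pmatrix}\begin{pmatrix}y\\ \lambda\\ u\end{pmatrix}=b,\tag{1}$$

with state $y\in\mathbb R^n$, multiplier $\lambda\in\mathbb R^n$ and control $u\in\mathbb R^m$. Right transforming iterations (RT) solve (1) by block elimination, replacing each solve with the PDE matrix $S$ or its transpose by $k$ steps of a subsolver. Linsenmann [11] proved that if the subsolver has spectral radius $r<1$, then RT converges for large $k$, at a rate $\mathcal O((r+\varepsilon)^k)$. The constant and the threshold for $k$ depend on the matrices in an unspecified way, and in his first experiment the scheme fails for $k=1$. Whether a fast subsolver makes RT efficient therefore depends on how large $k$ has to be.

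We answer this question for the finite difference Poisson control problem on a cube. The answer is decided by the relative position of the control region $\omega_c$ and the observation region $\omega_o$. For small $h$ and $0<\beta\le1$, put

$$\kappa_*:=\begin{cases}1&\text{if }\omega_c=\omega_o\ \ (\textit{equal}),\\ \min\{\beta^{-1/4},h^{-1}\}&\text{if one region properly contains the other}\ \ (\textit{nested}),\\ \beta^{-1/2}&\text{otherwise}\ \ (\textit{crossing}).\end{cases}\tag{2}$$

In the worst case over symmetric subsolvers, the rate $1/2$ is reached when $r^k\kappa_*$ has dropped to a constant, and not before. Polynomial acceleration does not remove this obstruction. Nor does a different preconditioner: if it has to work for all state matrices between $S$ and $2S$, its best possible condition number is of order $\kappa_*$.

We also study individual subsolvers. A converse of the convergence theorem shows that RT can be robust in $\beta$ only if the subsolver reproduces every singular value of the control-to-observation map up to a fixed factor. We deduce that, for separated regions in dimension $d\ge2$, RT with any fixed number of V-cycles diverges at values of $\beta$ that stay away from zero as $h\to0$. W-cycles with enough smoothing are robust for equal and for strictly nested regions. They are not robust for crossing regions, with at most countably many exceptional damping factors.

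Transforming iterations are due to Wittum [18]; see [17] for their use in optimization. RT is an inexact constraint preconditioner in the sense of [2]. Conditions for the convergence of related schemes are given in [3, 9, 14], and [14] shows that a contractive forward solver alone does not suffice. Preconditioners that are robust in $\beta$ are known for control and observation on the whole domain [13, 19] and, in stronger norms, for limited observation [1, 12]. Upper bounds that grow with $1/\beta$ are available in more general configurations [7, 16]. The block diagonal preconditioner used below has the form introduced in [19]. To our knowledge, the sharp trichotomy (2), the converse and the negative results for multigrid are new.

Section 2 recalls the scheme and characterizes its eigenvalues. Section 3 contains the estimates for general convex problems, including the converse. The trichotomy is proved in Section 4, and Section 5 treats multigrid subsolvers.

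## 2. RIGHT TRANSFORMING ITERATIONS

### 2.1. Preliminaries

The following two assumptions hold throughout.

**Assumption 2.1.** *$S$ is regular, $Q$ is symmetric positive semidefinite, and $C$ is symmetric positive definite (SPD).* ◇

**Assumption 2.2.** *The subsolver for $Sz=f$ is $z\mapsto z+N(f-Sz)$, and $\mathfrak S:=I-NS$ satisfies $\varrho(\mathfrak S)\le r$ with $0<r<1$. The subsolver for $S^T$ uses $N^T$. Both perform $k\ge1$ steps from zero.* ◇

We write $\|\cdot\|$ for the Euclidean norm. For SPD $X$, let $\|v\|_X:=\|X^{1/2}v\|$, with the induced matrix norm. The subsolver is called *symmetric* if $S$ is SPD and $N=N^T$. Then $\mathfrak S$ is self-adjoint in the $S$-inner product, so $\|\mathfrak S\|_S=\varrho(\mathfrak S)$. Inequalities between symmetric matrices refer to the Loewner order, and transposition never includes conjugation.

For $T\in\mathbb C^{n\times n}$, let $K[T]$ be the matrix (1) with $T$ in place of $S$, and put

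$$W:=B^TC^{-1}B,\qquad \mathcal K[T]:=\begin{pmatrix}Q&T^T\\ T&-W\end{pmatrix}.$$

Block elimination gives

$$\det K[T]=\det C\,\det\mathcal K[T]=(-1)^n(\det T)^2\det\big(C+BT^{-T}QT^{-1}B^T\big),\tag{3}$$

the last expression requiring $T$ to be regular. In particular, $K[T]$ is regular for every real regular $T$.

### 2.2. Iterative scheme

Let $E:=\mathfrak S^k$. The two subsolvers apply $S(k)^{-1}:=(I-E)S^{-1}$ and its transpose. Let $A(k)$ be the leading $2n\times2n$ block of $K[S(k)]$, let $D(k)$ be its Schur complement, and put $\mathbf B:=(0\;\;B)$. The RT step of [11] is $x\mapsto x+K_RM_1^{-1}(b-Kx)$, where

$$K_R=\begin{pmatrix}I&-A(k)^{-1}\mathbf B^T\\0&I\end{pmatrix},\qquad M_1=\begin{pmatrix}A(k)&0\\ \mathbf B&D(k)\end{pmatrix}.$$

Since $M_1K_R^{-1}=K[S(k)]$, the iteration matrix is $L_{RT}(k)=I-K[S(k)]^{-1}K$.

We join the approximate and the exact problem by setting, for complex $t$,

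$$S_t:=(1-t)S(k)+tS=S(k)(I-tE),\qquad G_t:=Q^{1/2}S_t^{-1}B^T,\qquad D_t:=C+G_t^TG_t .$$

Then $D_0=D(k)$, the matrix $D:=D_1$ is the exact Schur complement, and

$$K[S_t]=K[S(k)]\,\big(I-tL_{RT}(k)\big).\tag{4}$$

Equations (3) and (4) give the following criterion.

**Proposition 2.3.** *For $t\ne0$, the number $1/t$ is an eigenvalue of $L_{RT}(k)$ if and only if $\mathcal K[S_t]$ is singular. If $S_t$ is regular, in particular if $|t|<r^{-k}$, this is equivalent to $\det D_t=0$.* □

**Remark 2.4.** For real $t$ with $|t|<r^{-k}$, the matrix $D_t$ is SPD. Every eigenvalue of modulus larger than $r^k$ is therefore non-real. This is consistent with the oscillating contraction factors that [11] reports for small $k$. ◇

## 3. CONVERGENCE RESULTS FOR CONVEX PROBLEMS

**Proposition 3.1.** *If the subsolver is symmetric and $W=c^2Q$ for some $c>0$, then $\varrho(L_{RT}(k))\le r^k$ for every $k\ge1$.*

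*Proof.* We have $\det\mathcal K[S_t]=\pm\det(S_t+icQ)\det(S_t-icQ)$. Both matrices on the right have the Hermitian part $S_{\operatorname{Re}t}$, which is SPD for $|t|<r^{-k}$. □

In general we need a measure of how strongly the optimization problem amplifies errors of the subsolver. Fix an SPD matrix $X$ and put

$$\hat Q:=X^{-1/2}QX^{-1/2},\qquad \hat B:=BS^{-T}X^{1/2},\qquad \hat W:=\hat B^TC^{-1}\hat B,$$

so that $D=C+\hat B\hat Q\hat B^T$. Define

$$Y:=\hat B^TD^{-1}\hat B,\qquad P:=I-Y\hat Q=(I+\hat W\hat Q)^{-1},\qquad Z:=\hat QP,$$

$$\kappa_X:=\max\big\{\|P\|,\ (\|Y\|\,\|Z\|)^{1/2}\big\}.$$

The Woodbury identity gives $Y=P\hat W$ and $0\le Z\le\hat Q$. From $\hat B\hat Q\hat B^T\le D$ we get $Y\hat QY\le Y$. Hence

$$\|Z\|\le1,\qquad \kappa_X\le1+\|Y\|^{1/2}\qquad\text{if }Q\le X.\tag{5}$$

Moreover,

$$\|Y\|=\max_{u\ne0}\frac{\|y\|_X^2}{y^TQy+u^TCu},\qquad y=S^{-1}B^Tu.\tag{6}$$

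**Proposition 3.2.** *Let $\eta:=\kappa_Xr^k/(1-r^k)$.*

*(a) If $\|\mathfrak S\|_X\le r$ and $\eta<1/2$, then $\varrho(L_{RT}(k))\le2\eta/(1-2\eta)$.*

*(b) There is an $X$-self-adjoint $\mathfrak S$ with $\|\mathfrak S\|_X=r$ such that $\varrho(L_{RT}(k))\ge\eta/(5+\eta)$ for all $k$.*

*Proof.* (i) Normalization:
Write $T=SX^{-1/2}(I+\Phi)X^{1/2}$. Congruence with $\operatorname{diag}(X^{-1/2},S^{-T}X^{1/2})$ replaces the blocks $Q,T,W$ of $\mathcal K[T]$ by $\hat Q,I+\Phi,\hat W$. Also

$$\begin{pmatrix}\hat Q&I\\I&-\hat W\end{pmatrix}^{-1}=\begin{pmatrix}Y&P\\P^T&-Z\end{pmatrix}.\tag{7}$$

The eigenvalues of $\mathcal K[S]^{-1}\mathcal K[T]$ are therefore $1+\xi$, where $\xi$ runs through the eigenvalues of

$$\begin{pmatrix}P&sY\\-Z/s&P^T\end{pmatrix}\begin{pmatrix}\Phi&0\\0&\Phi^T\end{pmatrix}.\tag{8}$$

The parameter $s>0$ comes from a diagonal similarity and is arbitrary, as in the scaling bounds of [6]. For $T=S(k)$ we have $\Phi=X^{1/2}E(I-E)^{-1}X^{-1/2}$. By Proposition 2.3, the nonzero eigenvalues of $L_{RT}(k)$ are then the numbers $\xi/(1+\xi)$ with $\xi\neq0$.

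(ii) Upper bound:
For suitable $s$, the first factor in (8) has norm at most $2\kappa_X$. Thus $|\xi|\le2\eta$, which gives (a).

(iii) Lower bound:
If $\Phi=\varepsilon FF^T$, the nonzero $\xi$ are $\varepsilon$ times the nonzero eigenvalues of

$$H_F:=\begin{pmatrix}F^TPF&F^TYF\\-F^TZF&F^TP^TF\end{pmatrix}.\tag{9}$$

Let $\alpha$ be the maximum of $\varrho(H_F)$ over all $F$ with one or two orthonormal columns. Let $P_+$ and $P_-$ be the symmetric and skew parts of $P$, and put $b_0:=(\|Y\|\|Z\|)^{1/2}$.

For a single column $w$, the eigenvalues of (9) are

$$w^TPw\pm i\,(w^TYw\cdot w^TZw)^{1/2}.\tag{10}$$

Hence $\|P_+\|\le\alpha$. Choose leading unit eigenvectors of $Y$ and $Z$ with nonnegative inner product, and let $w$ be their normalized sum. Then $w^TYw\ge\|Y\|/2$ and $w^TZw\ge\|Z\|/2$, so $b_0\le2\alpha$.

If $P_-\ne0$, let $F$ span a plane on which $P_-$ acts as $\|P_-\|$ times a rotation. After scaling, $H_F$ is $\|P_-\|$ times an orthogonal matrix, plus a term of norm at most $\|P_+\|+\max\{s\|Y\|,\|Z\|/s\}$. Taking the infimum over $s$ gives $\alpha\ge\|P_-\|-\|P_+\|-b_0$.

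Altogether $\kappa_X\le5\alpha$. With a maximizing $F$, the choice $\mathfrak S=rX^{-1/2}FF^TX^{1/2}$ produces $|\xi|\ge\eta/5$, and (b) follows. □

The same quantities control a block diagonal preconditioner.

**Proposition 3.3.** *If $\|P\|$, $s\|Y\|$ and $\|Z\|/s$ are at most $\bar\kappa$, and*

$$\mathcal P:=\operatorname{diag}\big(Q+sX,\ W+s^{-1}SX^{-1}S^T\big),$$

*then the eigenvalues of $\mathcal P^{-1}\mathcal K[S]$ have moduli in $[(1+2\bar\kappa)^{-1},1]$.*

*Proof.* By the congruence above, we may assume $S=X=I$. Then $\mathcal P=\mathcal R+\mathcal S$ with $\mathcal R=\operatorname{diag}(Q,W)$ and $\mathcal S=\operatorname{diag}(sI,I/s)$. The upper bound follows from $\pm\mathcal K[I]\le\mathcal P$.

Let $\Gamma$ be the inverse of $\operatorname{diag}(I,-I)\mathcal K[I]$. The latter matrix has symmetric part $\mathcal R$, so

$$\Gamma+\Gamma^T=2\Gamma^T\mathcal R\Gamma=2\Gamma\mathcal R\Gamma^T.$$

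By (7), $\|\mathcal S^{1/2}\Gamma\mathcal S^{1/2}\|\le2\bar\kappa$. The displayed identities now bound $\|\mathcal R^{1/2}\Gamma\mathcal R^{1/2}\|$ by $1$, and the two mixed products by $(2\bar\kappa)^{1/2}$. The block matrix formed from these four products has the same norm as $\mathcal P^{1/2}\Gamma\mathcal P^{1/2}$. This norm is thus at most $1+2\bar\kappa$. □

Proposition 3.2(b) concerns the worst subsolver. The next result applies to every subsolver. We number eigenvalues $\lambda_j$ and singular values $\sigma_j$ in decreasing order.

**Theorem 3.4. Converse of the convergence theorem**
*Let $C=\beta I$, and fix the subsolver and $k$. Suppose that $\varrho(L_{RT}(k))\le q$ for all $\beta>\beta_0$, where $q>0$ and $\beta_0\ge0$. Then, for $\beta>\beta_0$, $0\le t<1/q$ and $1\le j\le m$,*

$$\Big(\frac{1-qt}{1+qt}\Big)^2\le\frac{\lambda_j(D_t)}{\lambda_j(D(k))}\le\Big(\frac{1+qt}{1-qt}\Big)^2.\tag{11}$$

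*If $q<1$, this applies to $D_1=D$. If in addition $\beta_0=0$, then $\sigma_j(G_0)$ and $\sigma_j(G_1)$ differ at most by the factor $(1+q)/(1-q)$.*

*Proof.* (i) An omitted ray:
For $\beta>\beta_0$, the polynomial $\det\mathcal K[S_t]$ has no zero in the disc $|t|<1/q$. As $\beta\to\infty$ it tends to $\pm(\det S_t)^2$, which is nonzero at $t=0$. By Hurwitz's theorem, $S_t$ is regular in the disc. Proposition 2.3 then shows that $D_t$ is regular there for every $\beta>\beta_0$.

Fix such a $\beta$. Increasing $\beta$ shifts the spectrum of $D_t$, so this spectrum avoids $(-\infty,0]$. The principal logarithm $\Lambda(t):=\log D_t$ is therefore holomorphic in the disc. It is real symmetric for real $t$.

(ii) A subharmonic function:
Let $g(t)$ be the largest modulus of the imaginary part of an eigenvalue of $\Lambda(t)$. Then $g=\max_\pm\ln\varrho(e^{\pm i\Lambda})$. Vesentini's theorem states that $\ln\varrho$ of a holomorphic matrix function is subharmonic [15, Section 6.4]. Thus $g$ is subharmonic. It is also continuous, bounded by $\pi$, and zero on the real diameter.

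In the upper half disc, $2\arg\frac{1+qt}{1-qt}$ is bounded and harmonic, with boundary values $0$ on the diameter and $\pi$ on the arc. The maximum principle for bounded functions allows us to ignore the two corners. It yields

$$g(t)\le2\arg\frac{1+qt}{1-qt},\qquad\operatorname{Im}t\ge0.\tag{12}$$

(iii) Conclusion:
By Rellich's theorem [10, Section II.6], the eigenvalues of $\Lambda$ can be numbered as functions $f_j$ that are holomorphic near the real diameter and real on it. Insert $\operatorname{Im}f_j(t+i\varepsilon)=\varepsilon f_j'(t)+\mathcal O(\varepsilon^2)$ into (12) and let $\varepsilon\downarrow0$. This gives

$$|f_j'(t)|\le2\,\frac{d}{dt}\ln\frac{1+qt}{1-qt}.$$

Integration proves (11), since sorting two lists does not increase their distance in the maximum norm. The last assertion follows as $\beta\downarrow0$. □

**Remark 3.5.** The constant is sharp. For $q<1$, take $S=I_2$, $E=\operatorname{diag}(q,0)$, $Q=(1,1)^T(1,1)$ and $B=(2/(1-q),-1)$. Then $D_t=\beta+\big(\frac{1+qt}{1-qt}\big)^2$ has no zero in $|t|<1/q$, and the upper bound in (11) is attained as $\beta\to0$. Steps (ii) and (iii) are a dimension-free relative, for holomorphic families, of Bronshtein's Lipschitz estimate for the roots of hyperbolic polynomials [5]. ◇

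## 4. CONVERGENCE RESULT FOR ELLIPTIC CONTROL

**Assumption 4.1.** *$S$ is the $(2d+1)$-point discretization of $-\Delta$ on $\Omega=(0,1)^d$ with Dirichlet conditions and mesh width $h$. The regions $\omega_c,\omega_o\subset\Omega$ are nonempty, and each is the interior of its closure. The matrix $B$ restricts to the nodes in $\omega_c$, $Q$ is the diagonal indicator matrix of the nodes in $\omega_o$, and $C=\beta I$.* ◇

Thus (1) describes the minimization of $\frac12\|Q(y-y_d)\|^2+\frac\beta2\|u\|^2$ subject to $Sy+B^Tu=f$. We have $I\le S\le4dh^{-2}I$. If one region is not contained in the other, the corresponding set difference contains a ball.

From now on, $h_0>0$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $\omega_c$ and $\omega_o$.

Fix a smooth function $\varphi$, supported in the unit ball and equal to $1$ on the concentric ball of radius $1/2$. A *bump of width* $\ell\ge h$ is the grid function $z=\varphi((\cdot-x_0)/\ell)$, where $x_0$ is a node. Its *carrier* is the ball of radius $4\ell$ about $x_0$, which is required to lie in $\Omega$.

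**Lemma 4.2.** *A bump satisfies $\|S^{j/2}z\|\asymp\ell^{-j}\|z\|$ for $j=0,\dots,4$, and $z$, $Sz$, $S^2z$ are supported in its carrier.*

*Proof.* Each application of $S$ enlarges the support by at most $h$. We have $\|z\|^2\asymp(\ell/h)^d$. Bounding difference quotients by derivatives gives the upper estimates for $j=2,4$. The discrete Poincaré inequality gives the lower estimate for $j=1$. The remaining estimates follow from the convexity of $j\mapsto\ln\|S^{j/2}z\|$. □

We come to the main result. Let $\varrho^*(k)$ be the supremum of $\varrho(L_{RT}(k))$ over all symmetric subsolvers with $\varrho(\mathfrak S)\le r$. Let $k^*$ be the smallest positive integer such that $\varrho^*(k)\le1/2$ for all $k\ge k^*$.

**Theorem 4.3. Number of inner steps**
*Let Assumption 4.1 hold with $h\le h_0$ and $0<\beta\le1$, and let $\kappa_*$ be given by (2).*

*(a) For equal regions, $\varrho^*(k)\le r^k$ for every $k\ge1$. For nested or crossing regions, $\kappa_S\asymp\kappa_*$. In all three cases*

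$$k^*=\frac{\ln\kappa_*}{\ln(1/r)}+\mathcal O(1),\tag{13}$$

*where the remainder is bounded independently of $h$ and $\beta$.*

*(b) Let the regions be nested or crossing. For each $k$ there is a symmetric subsolver with $\varrho(\mathfrak S)\le r$ such that $\varrho\big(p(L_{RT}(k))\big)\ge2/3$ for every polynomial $p$ with*

$$p(1)=1,\qquad\deg p\le c\,\min\{(r^k\kappa_*)^{1/4},h^{-1}\}.$$

*The constant $c>0$ depends only on $d$ and the regions.*

*Proof.* We take $X=S$ and proceed in six steps.

(i) Symmetry and equal regions:
Exchanging the regions replaces $(Q,W)$ by $(\beta W,Q/\beta)$, and hence $(Y,Z,P)$ by $(Z/\beta,\beta Y,P^T)$. This leaves $\kappa_S$ unchanged. For symmetric subsolvers it also preserves $\det\mathcal K[S_t]$, and thus the nonzero eigenvalues of $L_{RT}(k)$. In the nested case we may therefore assume $\omega_c\subset\omega_o$.

For equal regions, Proposition 3.1 applies. We note for later use that then $Y=\hat Q(\beta I+\hat Q^2)^{-1}$ and $Z=\beta Y$, so

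$$\|Y\|\le\beta^{-1/2},\qquad\|Z\|\le\beta^{1/2},\qquad\|P\|\le1.\tag{14}$$

(ii) Upper bounds:
Let $Sy=B^Tu$. Since $S\ge I$, we have $\|y\|_S\le\|u\|$, and (6) gives $\|Y\|\le1/\beta$. If $\omega_c\subset\omega_o$, then $Sy$ is supported in $\omega_o$. Consequently

$$\|y\|_S^2=(Sy)^TQy\le\|Qy\|\,\min\{\|u\|,\ \|S\|^{1/2}\|y\|_S\},$$

and $\|Y\|\le\min\{\beta^{-1/2},\|S\|\}$. With (5), we obtain in the nested and in the crossing case

$$\|Y\|\lesssim\kappa_*^2,\qquad\|Z\|\le1,\qquad\|P\|\le\kappa_S\lesssim\kappa_*.\tag{15}$$

The bounds (14) and (15) hold for every symmetric state matrix between $I$ and $8dh^{-2}I$.

(iii) Test spaces:
Fix a ball $\mathcal B_o\subset\omega_o\setminus\omega_c$ and a ball $\mathcal B_c\subset\omega_c$. In the crossing case, choose $\mathcal B_c$ disjoint from $\omega_o$. There is a constant $c_1\in(0,1]$ such that each of the two balls contains $J$ disjoint carriers of bumps of width $\ell_o:=c_1/J$, whenever $\ell_o\ge h$.

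Let $1\le J\le\min\{\kappa_*,c_1/h\}$. Put

$$\ell_c:=\min\{\ell_o,1/\kappa_*\},\quad \upsilon:=\kappa_*\quad\text{(nested)},\qquad\quad \ell_c:=\ell_o,\quad\upsilon:=\ell_c\kappa_*\quad\text{(crossing)}.$$

In the nested case $\ell_c\asymp1/\kappa_*$. In both cases $\ell_c\ge h$ and $\upsilon\gtrsim\kappa_*/J$.

Let the $J$ columns of $U$ be bumps of width $\ell_c$ with disjoint carriers in $\mathcal B_c$. Let the $J$ columns of $V$ be the vectors $Sz$, for bumps $z$ of width $\ell_o$ with disjoint carriers in $\mathcal B_o$. Normalize all columns in $\|\cdot\|_S$. By Lemma 4.2, the columns of $(U\;V)$ are orthogonal and $S$-orthonormal, and

$$V^TV\asymp\ell_o^2I,\qquad U^TU\asymp\ell_c^2I,\qquad U^TS^2U\asymp\ell_c^{-2}I.$$

The supports imply

$$QV=V,\qquad BV=0,\qquad BS^{-1}V=0,\qquad \upsilon\|QU\|\lesssim1,\tag{16}$$

where $QU=0$ in the crossing case.

We claim that

$$Y_U:=(BU)^TD^{-1}BU\asymp\upsilon^2I.\tag{17}$$

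The upper bound follows from (15) in the nested case and from $D\ge\beta I$ in the crossing case. For the lower bound, let $w\in\operatorname{range}U$ with $\|w\|_S=1$, and put $u:=BSw$. Then $u^TBw=1$ and $u^TDu=\beta\|Sw\|^2+\|Qw\|^2$. The Cauchy–Schwarz inequality gives

$$(Bw)^TD^{-1}Bw\ge\big(\beta\|Sw\|^2+\|Qw\|^2\big)^{-1}\gtrsim\upsilon^2.$$

In the nested case we have used $\beta\kappa_*^4\le1$.

(iv) Proof of (a):
By (16), the compression of $Y$ to $S^{1/2}U$ is $Y_U$, and that of $Z$ to $S^{1/2}V$ is $V^TV$. Taking $J=1$ gives $\|Y\|\gtrsim\kappa_*^2$ and $\|Z\|\gtrsim1$. Thus $\kappa_S\asymp\kappa_*$. Proposition 3.2 yields $\varrho^*(k)\le1/2$ for $\eta\le1/6$ and $\varrho^*(k)>1/2$ for $\eta>5$. This proves (13).

(v) Prescribing many eigenvalues:
Let $\Sigma$ be a diagonal $J\times J$ matrix with positive entries $s_j$. Put

$$\Theta:=(V^TV)^{-1/2}\,\Sigma\,Y_U^{-1/2},\qquad F:=S^{1/2}(U+V\Theta),$$

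and suppose for the moment that $\|\Theta\|\le1$. Then $F^TF\le2I$, and (16) gives

$$F^TYF=Y_U,\qquad F^TZF=Z_U+Y_U^{-1/2}\Sigma^2Y_U^{-1/2},$$

$$F^TPF=I+\Theta^T\Theta-(BU)^TD^{-1}BS^{-1}QU,$$

with $0\le Z_U\le U^TQU$. Since $\|D^{-1/2}BS^{-1}Q\|\le1$, (16) and (17) show that $\|F^TPF\|\lesssim1$. Hence the matrices

$$A_1:=Y_U^{-1/2}F^TPF\,Y_U^{1/2},\qquad A_2:=Y_U^{1/2}Z_UY_U^{1/2}$$

satisfy $\|A_1\|\le a$ and $\|A_2\|\le a^2$, for a constant $a\ge1$ depending only on $d$ and the regions.

Apply the similarity $\operatorname{diag}(Y_U^{-1/2},Y_U^{1/2})$ to $H_F$ and eliminate the second block. The eigenvalues $z$ of $H_F$ turn out to be the zeros of

$$\det\big(z^2I+\Sigma^2-z(A_1+A_1^T)+A_1^TA_1+A_2\big).$$

Suppose that the $2J$ points $\pm is_j$ are at least $12a$ apart. On a circle of radius $4a$ about one of them we have $|z|\ge2a$, and

$$\min_l|z^2+s_l^2|\ge4a|z|>2a|z|+2a^2.$$

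The terms containing $A_1$ and $A_2$ can therefore be switched off continuously without a zero crossing the circle. By the argument principle, $H_F$ has an eigenvalue within $4a$ of each point $\pm is_j$.

(vi) Proof of (b):
Let $J:=\lfloor c_2\min\{(r^k\kappa_*)^{1/4},h^{-1}\}\rfloor$ with a small constant $c_2\le c_1$, and put $c:=c_2/32$. If $J=0$, the assertion is trivial. Otherwise set

$$\varepsilon:=\frac{r^k}{8aJ},\qquad\theta_j:=\frac{(2j-1)\pi}{2J},\qquad s_j:=\varepsilon^{-1}\cot\frac{\theta_j}{2},\qquad1\le j\le J.$$

The numbers $\pm\cot(\theta_j/2)$ are at least $\pi/(2J)$ apart and have modulus at most $4J/\pi$. The separation required in (v) therefore holds. Also $\|\Theta\|\lesssim J^4/(r^k\kappa_*)$, which is at most $1$ if $c_2$ is small.

The matrix $\Phi:=\varepsilon FF^T$ satisfies $0\le\Phi\le r^kI$. It belongs to the symmetric subsolver

$$\mathfrak S=S^{-1/2}\big(\Phi(I+\Phi)^{-1}\big)^{1/k}S^{1/2},\qquad\varrho(\mathfrak S)\le r.$$

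By (v), there is an eigenvalue $\xi\ne0$ of (8) within $1/(2J)$ of each point $\pm i\cot(\theta_j/2)$. For the corresponding eigenvalue $\mu=\xi/(1+\xi)$ of $L_{RT}(k)$, the point $2\mu-1=1-2/(1+\xi)$ lies within $2/J$ of $e^{\pm i\theta_j}$. Every point of the unit circle is thus within $4/J$ of some $2\mu-1$.

Let $p(1)=1$ and $\deg p\le J/16$. The polynomial $\tilde p(\zeta):=p((1+\zeta)/2)$ has maximum modulus $M\ge1$ on the unit circle. Bernstein's inequality gives $|\tilde p'(\zeta)|\le Me^{1/4}J/16$ for $|\zeta|\le1+4/J$. Starting from a point where the maximum is attained, we find an eigenvalue $\mu$ with

$$|p(\mu)|\ge M\big(1-\tfrac14e^{1/4}\big)>\tfrac23 .\qquad\square$$

The number $\kappa_*$ is not peculiar to RT. For a family $\mathcal F$ of state matrices, define

$$\operatorname{cond}(\mathcal F):=\inf\ \sup_{T\in\mathcal F}\|\mathcal K[T]\|_{1\to2}\ \sup_{T\in\mathcal F}\|\mathcal K[T]^{-1}\|_{2\to1},$$

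where the infimum runs over all pairs of norms on $\mathbb R^{2n}$, labelled $1$ and $2$. The norms may depend on $S$, $\beta$ and the regions. They absorb any left and right preconditioner, whatever its structure or cost.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, the family $\mathcal F=\{T=T^T:\ S\le T\le2S\}$ satisfies*

$$\operatorname{cond}(\mathcal F)\asymp\kappa_*.$$

*This order is attained by the preconditioner $\operatorname{diag}(Q+sS,\,W+S/s)$, with $s=\beta^{1/2}$ for equal or crossing regions, $s=1/\kappa_*$ for $\omega_c\subsetneq\omega_o$, and $s=\beta\kappa_*$ for $\omega_o\subsetneq\omega_c$. For crossing regions, the lower bound holds even for the smaller family $S\le T\le S+I$.*

*Proof.* For the upper bound, apply Proposition 3.3 to each $T$ with $X=T$, using (14), (15) and the symmetry in step (i). Replacing $T$ by $S$ in the preconditioner changes it by at most a factor $2$.

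For the lower bound, $\operatorname{cond}(\mathcal F)$ is at least $1$ and at least $\varrho(\mathcal K[S]^{-1}\mathcal K[T])$ for each $T\in\mathcal F$. It is therefore at least $|\xi|/2$ for each eigenvalue $\xi$ of (8). The projector $\Phi=FF^T$ from the proof of Proposition 3.2 gives $|\xi|\ge\kappa_S/5$.

For crossing regions, take $J=1$, $w=S^{1/2}(U+V)$ and $\Phi=\varepsilon ww^T$. Then $T-S=\varepsilon S(U+V)(U+V)^TS$. By Lemma 4.2, this is at most $I$ for a small constant $\varepsilon$. Formula (10) gives $|\xi|\gtrsim\beta^{-1/2}$. □

## 5. MULTIGRID SUBSOLVERS

Let $h=2^{-L}$, and let level $l=1,\dots,L$ have mesh width $2^{-l}$. Let $\Pi_l$ be the piecewise linear prolongation to level $l$ on the standard (Kuhn) triangulation. The Galerkin matrices $S^{(L)}:=S$ and $S^{(l-1)}:=\Pi_l^TS^{(l)}\Pi_l$ are positive multiples of the $(2d+1)$-point matrices. In particular, their inverses have positive entries.

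We use $\nu\ge1$ Jacobi steps with damping factor $\tau\in(0,1/2]$ before and after the coarse grid correction:

$$R_l:=\big(I-\tau\operatorname{diag}(S^{(l)})^{-1}S^{(l)}\big)^\nu,\qquad \mathfrak S_1:=0,\qquad\mathfrak S_l:=R_l\,\mathfrak C_l\,R_l,$$

$$\mathfrak C_l:=I-\Pi_l\big(I-\mathfrak S_{l-1}^\gamma\big)(S^{(l-1)})^{-1}\Pi_l^TS^{(l)}.$$

Here $\gamma=1$ gives the V-cycle and $\gamma=2$ the W-cycle. The subsolver $\mathfrak S:=\mathfrak S_L$ is symmetric. For fixed $\tau$ and $\nu$, both cycles satisfy $\varrho(\mathfrak S)\le r<1$ with $r$ independent of $h$. If $\nu$ is large enough, the W-cycle also satisfies $\|\mathfrak S\|\le r<1$ uniformly in $h$ [8, Chapter 7]. The importance of this stronger property is familiar from the squaring of preconditioners [4].

We call the regions *strictly nested* if $\operatorname{dist}(\omega_c,\Omega\setminus\omega_o)>0$ or $\operatorname{dist}(\omega_o,\Omega\setminus\omega_c)>0$. The distance to the empty set is infinite.

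**Theorem 5.1. RT with multigrid cycles**
*Let Assumption 4.1 hold with $h=2^{-L}\le h_0$.*

*(a) Let the regions be equal or strictly nested, and suppose that $\|\mathfrak S\|\le r$. There is a $k_0$, independent of $h$ and $\beta$, such that $\varrho(L_{RT}(k))\lesssim r^k$ for all $k\ge k_0$ and all $\beta>0$.*

*(b) Let the regions be crossing, and fix $h$, $k$, $\nu$ and $\gamma$. For all but finitely many $\tau$, an eigenvalue of $L_{RT}(k)$ tends to $1$ as $\beta\to0$. Any exceptional values of $\tau$ are algebraic numbers.*

*(c) Let $d\ge2$ and $\operatorname{dist}(\omega_c,\omega_o)>0$, and use the V-cycle with any fixed $k$, $\nu$ and $\tau$. For every $q\ge1$ there are $\beta_0,h_1>0$ such that*

$$\sup_{\beta>\beta_0}\varrho(L_{RT}(k))>q\qquad\text{for all }h\le h_1.$$

*Proof.* (i) Proof of (a):
By Proposition 3.1 and the exchange of the regions, we may assume $\operatorname{dist}(\omega_c,\Omega\setminus\omega_o)\ge2\delta$, with a fixed $\delta\ge h$. Put $\chi:=\min\{1,\operatorname{dist}(\cdot,\omega_c)/\delta\}$. For $Sy=B^Tu$, summation over the grid edges gives

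$$\|\chi y\|_S^2=(Sy)^T(\chi^2y)+h^{-2}\sum_{\{i,j\}}(\chi_i-\chi_j)^2y_iy_j .$$

The first term vanishes because $\chi=0$ on $\omega_c$. Only edges with both ends in $\omega_o$ contribute to the second. Hence $\|\chi y\|^2\le d\delta^{-2}\|Qy\|^2$. Since $(1-\chi)y$ is supported in $\omega_o$, we get $\|y\|\lesssim\|Qy\|$. Now (5) and (6) with $X=I$ give $\kappa_I\lesssim1$, and Proposition 3.2(a) applies.

(ii) One nonzero entry suffices for (b):
Choose two nodes $i,j$ of level $L-1$ such that $i$ and its neighbours on level $L$ lie in $\omega_o\setminus\omega_c$, while $j$ and its neighbours lie in $\omega_c\setminus\omega_o$. With $u:=BSe_j$ and $v:=Se_i$ we have

$$G_1u=0,\qquad G_1^Tv=0,\qquad\frac{d}{dt}v^TG_tu\Big|_{t=1}=e_i^T(S(k)-S)e_j=S(k)_{ij}.$$

Suppose that $S(k)_{ij}\ne0$. Compress $G_t$ to the singular vectors of the nonzero singular values of $G_1$, augmented by $v$ and $u$. The determinant of this compression has a simple zero at $t=1$. The maximal rank $p$ of $G_t$ for real $t$ near $1$ therefore exceeds the rank of $G_1$.

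Let $\psi(t)$ be the sum of the squares of the $p\times p$ minors of $G_t$. Then $\psi(1)=0$ and $\psi\not\equiv0$, while all larger minors vanish identically. By the Cauchy–Binet formula, $\beta^{p-m}\det D_t\to\psi(t)$ uniformly near $t=1$ as $\beta\to0$. Hurwitz's theorem gives zeros of $\det D_t$ tending to $1$. By Proposition 2.3, their reciprocals are eigenvalues of $L_{RT}(k)$.

(iii) The entry is nonzero:
$S(k)_{ij}$ is a rational function of $\tau$ with rational coefficients. We show that its limit as $\tau\to\infty$ is nonzero, which completes the proof of (b).

Put $x_1:=1$ and $x_l:=(S^{(l)})^{-\nu}\Pi_lx_{l-1}$. These vectors have positive entries. We claim that, for large $\tau$, the $S^{(l)}$-self-adjoint matrix $\mathfrak S_l$ is positive semidefinite with a one-dimensional kernel. Moreover, this kernel tends to $\operatorname{span}x_l$, and all other eigenvalues tend to infinity.

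The claim is clear for $l=1$, where there is a single node. Assume it for $l-1$. The matrix $\mathfrak C_l$ acts as $\mathfrak S_{l-1}^\gamma$ on the range of $\Pi_l$, and as the identity on its $S^{(l)}$-orthogonal complement. For large $\tau$, it thus has the kernel $\Pi_l\ker\mathfrak S_{l-1}$, and its other eigenvalues are at least $1$. By the minimax principle, the nonzero eigenvalues of $\mathfrak S_l$ are at least $\|R_l^{-1}\|^{-2}$, which tends to infinity. Its kernel is $R_l^{-1}\Pi_l\ker\mathfrak S_{l-1}$, and a scalar multiple of $R_l^{-1}$ tends to $(S^{(l)})^{-\nu}$. This proves the claim.

It follows that

$$S(k)=S(I-\mathfrak S^k)^{-1}\longrightarrow\frac{(Sx_L)(Sx_L)^T}{x_L^TSx_L}\qquad(\tau\to\infty).$$

The vector $Sx_L=S^{1-\nu}\Pi_Lx_{L-1}$ is positive at all nodes of level $L-1$, in particular at $i$ and $j$.

(iv) For the V-cycle, $G_0$ has bounded rank:
Put $N_l:=(I-\mathfrak S_l)(S^{(l)})^{-1}$. For $\gamma=1$,

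$$N_l=(I-R_l^2)(S^{(l)})^{-1}+R_l\Pi_lN_{l-1}\Pi_l^TR_l .$$

The first term is a polynomial of degree $2\nu-1$ in $S^{(l)}$. Unrolling the recursion down to a level $l_0$ gives $N=N'+N''$. Here $N'$ couples only nodes at distance $\lesssim\nu2^{-l_0}$, and $\operatorname{rank}N''\le2^{dl_0}$.

Now $S(k)^{-1}=(I-(I-NS)^k)S^{-1}$ differs from

$$\big(I-(I-N'S)^k\big)S^{-1}=\sum_{j<k}(I-N'S)^jN'$$

by a matrix of rank at most $k2^{dl_0}$. The sum couples only nodes at distance $\lesssim k\nu2^{-l_0}$. For a suitable $l_0$ independent of $h$, this is less than $\operatorname{dist}(\omega_c,\omega_o)$. Hence $\operatorname{rank}G_0<J:=k2^{dl_0}+1$ for all small $h$.

(v) $G_1$ has $J$ singular values bounded below:
The Green functions of $-\Delta$ with $J$ distinct poles in $\omega_c$ are linearly independent on $\omega_o$. Indeed, a combination vanishing on $\omega_o$ vanishes by analyticity on $\Omega$ minus the poles, which is connected since $d\ge2$. The singularities then force all coefficients to vanish.

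Choose $J$ points of $\omega_o$ at which the matrix of values is regular, and mollify. We obtain $f_j\in C_c^\infty(\omega_c)$ and $g_i\in C_c^\infty(\omega_o)$ such that the matrix $\big(\int g_i(-\Delta)^{-1}f_j\big)_{i,j}$ is regular. By convergence of the difference scheme, it is the limit of the matrices $(h^dg_i^TS^{-1}f_j)_{i,j}$ formed from the grid values. The vectors $h^{d/2}f_j$ and $h^{d/2}g_i$ are bounded, so

$$\liminf_{h\to0}\sigma_J(G_1)>0.\tag{18}$$

(vi) Proof of (c):
If (c) fails, there are sequences $h\to0$ and $\beta_0\to0$ along which the hypothesis of Theorem 3.4 holds. By (iv), $\lambda_J(D(k))=\beta$. Letting $\beta\downarrow\beta_0$ in (11) gives

$$\sigma_J(G_t)^2\le8\beta_0,\qquad0\le t\le\frac1{2q}.$$

Let $\psi_h(t)$ be the determinant of the compression of $G_t$ to the $J$ leading left and right singular vectors of $G_1$. Since $\|G_t\|\le2/(1-|t|r^k)$, these holomorphic functions are locally uniformly bounded in $|t|<r^{-k}$. They tend to zero on $[0,1/(2q)]$. By Vitali's theorem, $\psi_h(1)=\sigma_1(G_1)\cdots\sigma_J(G_1)$ tends to zero as well. This contradicts (18). □

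Comments & Discussion:

- If $\operatorname{dist}(\omega_c,\Omega\setminus\omega_o)>0$, the proof of Theorem 5.1(a) applies to every subsolver with $\|\mathfrak S\|\le r$ and to every SPD matrix $C$. The rate is then also uniform in barrier terms for bounds on the control.
- The subsolvers in the lower bounds of Theorem 4.3 may depend on $h$ and $\beta$. These bounds show that the contraction rate degenerates; they do not assert divergence. Part (b) covers polynomials chosen independently of the right hand side, and it gives no lower bound for GMRES on a particular right hand side.
- Theorem 5.1(b) does not say how small $\beta$ has to be on a given mesh. Only part (c) is uniform in $h$. The behaviour of the W-cycle for unequal nested regions that are not strictly nested, and of the V-cycle for unequal nested regions, remains open.
- The results use convexity and the absence of a mixed state-control term. They do not cover all the Newton systems admitted in [11].
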